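# Nonsmooth Convex Optimization on General Domains under Heavy-Tailed Noise: The Price of Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Euclidean balls, robust gradient methods make finite-variance noise no more costly than Gaussian noise. We show that this fails on general convex domains, and we determine the worst-case loss. Suppose that the gradient noise has $p$-th moment at most $\sigma_s^p$ in every direction and at most $\sigma_l^p$ in norm, where $p\in(1,2]$, and let $d_{\rm eff}=\sigma_l^2/\sigma_s^2$. Let $D$ be the diameter of the domain and $w$ its sequential Gaussian width at effective dimension $d_{\rm eff}$, so that Gaussian noise contributes $O(\sigma_sw/\sqrt T)$ to the error after $T$ queries. We give a clipping method whose noise term is $\widetilde O\big((\sigma_sD)^{1/p}(\sigma_lw/T)^{1-1/p}\big)$ on every domain. We then prove that no algorithm improves this bound as a function of these parameters, up to logarithms. In particular, finite-variance noise can require $\widetilde\Omega(\sqrt{d_{\rm eff}})$ times more queries than Gaussian noise, at arbitrarily long horizons. Our method samples large gradients in bursts at one point, and the independence of these samples is essential. Under martingale noise, we exhibit a domain of very small width that is as hard as the ball. Lastly, we show that sub-Gaussian mean estimation in general norms is impossible when the covariance is unknown, however large the sample is.

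## 1 Introduction

Stochastic gradients in machine learning often have heavy tails, and clipping is the standard remedy (Zhang et al., 2020). If the norm of the noise has $p$-th moment at most $\sigma_l^p$, the optimal noise term for nonsmooth convex optimization on a domain of diameter $D$ is $\sigma_lDT^{1/p-1}$ (Nemirovski and Yudin, 1983; Vural et al., 2022).

Liu (2025) refined this theory by also bounding the moment in each direction by $\sigma_s^p$. With the effective dimension $d_{\rm eff}=\sigma_l^2/\sigma_s^2$, Clipped SGD attains the noise term $\sigma_sD(d_{\rm eff}/T)^{1-1/p}$, which is optimal on balls. Zhang et al. (2026) then obtained the optimal dependence on the failure probability. For $p=2$, the resulting rates are those of Gaussian noise.

These bounds use only the diameter of the domain. Under Gaussian noise, the shape matters as well: the noise term is at most of order $\sigma_sw/\sqrt T$, where the width $w$ can range from about $D$ to $D\sqrt{d_{\rm eff}}$. It is natural to expect that a suitable clipping rule preserves this gain under heavy tails.

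We prove that, in the worst case, only its square root is preserved. On every domain, $d_{\rm eff}$ can be replaced by the geometric mean of $d_{\rm eff}$ and $w^2/D^2$. This gives the noise term
$$\widetilde O\left((\sigma_sD)^{\frac1p}\left(\frac{\sigma_lw}{T}\right)^{1-\frac1p}\right).\tag{1}$$
Across the whole range of $w$, we construct polytopes on which no algorithm beats (1) by more than logarithmic factors. The hard instances have linear objectives and i.i.d. gradients.

The usual analyses of clipped methods use only conditional moments, so they also cover martingale noise. We show that no such analysis can prove (1). For $p=2$, a single polytope of constant diameter has the following three minimax rates, up to factors $(d_{\rm eff}T)^\epsilon$ with $\epsilon>0$ as small as desired.

| Noise | Minimax error |
|---|---|
| Gaussian, unknown covariance | $\sigma_s/\sqrt T$ |
| Finite variance, law determined by the query | $\sqrt{\sigma_s\sigma_l/T}$ |
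| Finite variance, martingale differences | $\sigma_l/\sqrt T$ |

Lastly, our construction applies to mean estimation. There is a norm on $\mathbb R^d$ in which every estimator misses the Gaussian benchmark by a factor $\widetilde\Omega(d^{1/6})$, at every sample size above $d$.

### 1.1 Related Work

**Upper bounds.** Vural et al. (2022), Liu and Zhou (2023) and Liu (2026) analyze clipped methods and mirror descent under a bound on a norm moment. Nie et al. (2026) study bias reduction for heavy-tailed problems in $\ell_p$ geometries. Directional moments appear in Cherapanamjeri et al. (2022) for mean estimation, and in Das et al. (2024), Liu (2025) and Zhang et al. (2026) for optimization. The last two works are the closest to ours. Their rates depend on the domain only through a distance bound.

**Lower bounds.** The lower bounds of Liu (2025) and Zhang et al. (2026) concern Euclidean geometry, and for $p=2$ they have the Gaussian order. For mean estimation in general norms, Lugosi and Mendelson (2019) obtain a rate containing a Rademacher term, which can exceed the Gaussian benchmark (Depersin and Lecué, 2022). Bartl and Mendelson (2025) reach the benchmark under additional assumptions, including access to the $L_2$ distance. Aden-Ali et al. (2026) show that it fails for $\ell_r$ norms when the sample size is $O(\log d)$. Our obstruction persists at all large sample sizes.

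**Techniques.** We borrow several ideas.

- Potentials derived from martingale inequalities come from Srebro et al. (2011) and Foster et al. (2018).
- Random geometric batch sizes come from multilevel Monte Carlo (Blanchet and Glynn, 2015; Asi et al., 2021).
- The directional estimate of the clipping bias is that of Liu (2025).
- Dudley et al. (1994) showed that small metric entropy does not ensure learnability when the distribution is unknown. Our first lower bound has the same spirit, and it uses a counting argument from list decoding (Zyablov and Pinsker, 1981).
- Our second lower bound uses chaining with mutual information (Russo and Zou, 2016; Asadi et al., 2018) through Gaussian channels, a viewpoint also taken by Zadik (2026).

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $Z,Z_1,Z_2,\dots$ for independent standard Gaussian vectors. The letters $c,C$ denote positive universal constants, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon$. We set $\Lambda=\ln(eT)$.

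We minimize $f$ over $\mathbb X$ with at most $T$ oracle queries, and write $f_\star$ for the minimum. Algorithms may be adaptive and randomized, and must output a point of $\mathbb X$.

**Assumption 1.** The set $\mathbb X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.

**Assumption 2.** The function $f:\mathbb R^d\to\mathbb R$ is convex, and its subgradients on $\mathbb X$ have norm at most $G$, where $G>0$.

**Assumption 3.** A query at $x\in\mathbb X$ returns a fresh sample $g$ from a law that depends only on $x$. Its mean is a subgradient $\nabla f(x)$. For some $p\in(1,2]$ and $0<\sigma_s\le\sigma_l$,
$$\sup_{\|e\|=1}\mathbb E|\langle e,g-\nabla f(x)\rangle|^p\le\sigma_s^p,\qquad \mathbb E\|g-\nabla f(x)\|^p\le\sigma_l^p .$$

This is the oracle model of Liu (2025). We abbreviate $k=d_{\rm eff}=\sigma_l^2/\sigma_s^2$.

*Remark 1.* We speak of *martingale noise* when the law of $g$ may also depend on the past, and the conditions on its mean and moments hold conditionally on the past.

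For a positive semidefinite matrix $S$, let $|S|_k=\max\{\|S\|,\operatorname{Tr}(S)/k\}$. When $p=2$, the moment conditions say that the noise covariance satisfies $|S|_k\le\sigma_s^2$. We define
$$w=\sup\ \frac1{\sqrt T}\,\mathbb E\max_{x\in\mathbb X}\Big\langle x,\sum_{t=1}^TS_t^{1/2}Z_t\Big\rangle,\qquad d_{\mathbb X}=\frac{w\sqrt k}{D}.\tag{2}$$
The supremum is over all strategies that choose $S_t\succeq0$ with $|S_t|_k\le1$ as a function of $Z_1,\dots,Z_{t-1}$. By backward induction, extra randomness does not change its value.

The width $w$ is a sequential complexity in the sense of Rakhlin et al. (2015). It is translation invariant and satisfies $D/\sqrt{2\pi}\le w\le D\sqrt k$. Hence
$$\sqrt{k/(2\pi)}\le d_{\mathbb X}\le k .$$
On a ball of dimension at least $k$, we have $d_{\mathbb X}=\Theta(k)$.

## 3 Dual Averaging with Burst Clipping

Set
$$b=\lceil d_{\mathbb X}\rceil,\qquad n=\Big\lfloor\frac{T}{4b\Lambda}\Big\rfloor,\qquad L=\lfloor\log_2n\rfloor,\qquad \tau_i=G+\sigma_l2^{i/p}\ \ (i\ge0),\qquad\tau_{-1}=0 .$$

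> **Algorithm 1** (Dual Averaging with Burst Clipping)
>
> **Input:** the potentials $\Psi_0,\dots,\Psi_n$ of Lemma 1
>
> **for** $t=1$ **to** $n$ **do**
>
> 1. Set $x_t=\nabla\Psi_{t-1}\big(-\sum_{t'<t}\hat g_{t'}\big)$.
> 2. Independently for each $i=0,\dots,L$, with probability $2^{-i}$, query $x_t$ exactly $2^ib$ times and keep the answers with $\tau_{i-1}<\|g\|\le\tau_i$.
> 3. Let $\hat g_t$ be the sum of the kept answers divided by $b$.
>
> **Output:** $\bar x=\frac1n\sum_{t=1}^nx_t$

If $n=0$, or if the next batch would exceed the budget $T$, the method stops and returns an arbitrary point of $\mathbb X$.

The estimate $\hat g_t$ has the same mean as one gradient truncated at $\tau_L$. The difference is that large gradients reach the update in rare bursts. Forming $\hat g_t$ takes $O(d)$ time per query and uses the domain only through $b$. The potentials depend on the domain, and we make no claim about the cost of computing them.

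## 4 Rates on General Domains

### 4.1 Gaussian Noise

We first record the benchmark, which follows from standard arguments.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that the noise is conditionally a centered Gaussian whose covariance satisfies $|S|_k\le\sigma_s^2$. The covariance may be unknown and may change at every query. Then dual averaging with the potentials of Lemma 1 and one query per step guarantees*
$$\mathbb E[f(\bar x)-f_\star]\le\frac{GD+3\sigma_sw}{\sqrt T}.$$

### 4.2 Heavy-Tailed Noise

**Theorem 2.** *Under Assumptions 1, 2 and 3, for every $T\ge1$, Algorithm 1 makes at most $T$ queries and guarantees*
$$\mathbb E[f(\bar x)-f_\star]\le C\Lambda^{3/2}\left(GD\sqrt{\frac{d_{\mathbb X}}T}+\sigma_sD\Big(\frac{d_{\mathbb X}}{T}\Big)^{1-\frac1p}\right).$$

The second term is (1). On a ball, it recovers the noise term of Liu (2025) up to logarithms. When $w=\widetilde O(D)$, it reduces the number of queries needed to control the noise by a factor $\widetilde\Omega(\sqrt{d_{\rm eff}})$. The ambient dimension does not appear.

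*Remark 2.* The first term is dominated by the second whenever $G\le\sigma_s$ and $T\ge d_{\mathbb X}$. For $p<2$, it is also dominated for every $G$ once $T$ is large. For $p=2$ and $G>\sigma_s$, one may apply the theorem with $\max\{\sigma_s,G\}$ and $\max\{\sigma_l,G\}$ as the noise parameters.

## 5 Proof Sketch and New Insights

We reduce heavy-tailed noise to Gaussian noise plus a part that is small in Euclidean norm. Call a random vector $\hat g$ **$(u,v)$-tame** if there are a random vector $m$ and random matrices $S',S''\succeq0$, jointly independent of $Z$, such that
$$\mathbb Em=\mathbb E\hat g,\qquad \mathbb E\big[\|m\|^2+\operatorname{Tr}S'\big]\le u^2,\qquad \mathbb E|S''|_k\le v^2,$$
and $\mathbb E\phi(\hat g)\le\mathbb E\phi\big(m+(S'+S'')^{1/2}Z\big)$ for every convex Lipschitz function $\phi$.

**Lemma 1.** *For $1\le n\le T$ and $u,v>0$, there are differentiable convex functions $\Psi_0,\dots,\Psi_n$, with gradients in $\mathbb X$, that have the following property. If $x_t=\nabla\Psi_{t-1}(-\sum_{t'<t}\hat g_{t'})$ and each $\hat g_t$ is $(u,v)$-tame given the past, then*
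$$\mathbb E\sum_{t=1}^n\langle\hat g_t,x_t-x\rangle\le(Du+3wv)\sqrt n\qquad\text{for every }x\in\mathbb X .$$

It remains to show that $\hat g_t$ is tame. For illustration, take $p=2$, neglect $G$, and consider one burst at threshold $\tau$. It keeps $O(b)$ gradients on average, and their sum has two parts.

**The mean.** The directional moment bounds the norm of the mean by $O(b\tau/\sqrt k)$. Lemma 1 charges this part at the price $D$.

**The fluctuation.** By symmetrization, the fluctuation is dominated by a Gaussian whose covariance is the sum of the outer products of the kept gradients. One gradient alone gives operator norm about $\tau^2$, so $b$ gradients received at different steps would cost $b\tau^2$. Within a burst, they are independent and spread over many directions. Their sum then has operator norm $O(\Lambda\tau^2)$, apart from a few directions that can be charged with the mean. Lemma 1 charges the fluctuation at the price $w$.

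Up to logarithms, a burst therefore costs $\tau(Db/\sqrt k+w)$. The two terms balance at $b=w\sqrt k/D$. The following lemma makes this precise for all $p$.

**Lemma 2.** *Let $K^2=\sum_{i=0}^L2^{-i}(G+\sigma_s2^{i/p})^2$, and ignore the query budget. Under Assumptions 2 and 3, given the past, $\hat g_t$ is $(CK,\,CK\sqrt{k\Lambda}/b)$-tame. Its conditional mean is within $2\sigma_sn^{1/p-1}+2G/n$ of $\nabla f(x_t)$.*

Algorithm 1 uses the potentials for these values of $u$ and $v$. Appendix A proves both lemmas and both theorems.

## 6 Lower Bounds

In this section, $k=d_{\rm eff}$ is an integer.

### 6.1 The Geometric Mean Cannot Be Improved

**Theorem 3.** *Let $k\ge64$, and let $j$ be an integer with $\sqrt k/2\le j\le k/8$. There is a polytope $\mathbb X$ in dimension $d\le16k^{3/2}$, with $1/2\le D\le2$, that has the following properties.*

1. *For every $T$, $w\le Cj\ln^{3/2}(k)/\sqrt k$. Hence $d_{\mathbb X}\le Cj\ln^{3/2}k$.*
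2. *Let $p\in(1,2]$, $T\ge j$ and $G\ge\sigma_s(j/T)^{1-1/p}$. For every algorithm, there are a linear objective and an oracle satisfying Assumptions 2 and 3 for which the expected error is at least $c\,\sigma_s(j/T)^{1-1/p}$.*

On these domains, every algorithm has error $\widetilde\Omega\big(\sigma_sD(d_{\mathbb X}/T)^{1-1/p}\big)$, which matches the noise term of Theorem 2. As $j$ varies, $d_{\mathbb X}$ covers its whole range up to logarithms.

For $p=2$, $G=\sigma_s$ and $j\approx\sqrt k$, Theorem 1 gives error $O(\sigma_s\ln^{3/2}(k)/\sqrt T)$ under Gaussian noise. Finite-variance noise with the same parameters forces error $\Omega(\sqrt{\sigma_s\sigma_l/T})$. The ratio does not shrink as $T\to\infty$.

*Remark 3.* For $j\approx\sqrt k$, the lower bound has the coefficient $\sigma_s^{1/p}\sigma_l^{1-1/p}$. The same coefficient multiplies the confidence term in Theorem 1 of Liu (2025), and Zhang et al. (2026) showed that it can be replaced there by $\sigma_s$. On our domain it is unavoidable, even in expectation.

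### 6.2 Martingale Noise Is Harder Still

**Theorem 4.** *Let $\epsilon\in(0,1]$ and $k\ge e^{24/\epsilon}$. There is a polytope $\mathbb X$, with $1\le D\le2$, that has the following properties.*

1. *For every $T$, $w\le C_\epsilon(kT)^\epsilon$.*
2. *Let $p\in(1,2]$, $T\ge k$ and $G\ge\sigma_s(k/T)^{1-1/p}$. For every algorithm, there are a linear objective satisfying Assumption 2 and an oracle with martingale noise for which the expected error is at least $c_\epsilon\sigma_s(k/T)^{1-1/p}$.*

The lower bound is the rate of the full ball. Take $G=\sigma_s$, $T$ polynomial in $k$, and $\epsilon$ small. Theorem 2 is then polynomially better than any guarantee that remains valid under martingale noise. This includes every guarantee obtained by averaging the iterates of a regret bound for such noise.

**Corollary 1.** *Let $p=2$, $G=\sigma_s$, $\epsilon\in(0,1]$ and $k\ge e^{24/\epsilon}$. There is a polytope on which, for all $T\ge k$, the three minimax errors are those in the table of Section 1, up to factors $C_\epsilon(kT)^\epsilon$.*

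*Proof.* Take the Cartesian product of the domain of Theorem 3, with $j=\lceil\sqrt k/2\rceil$, and the domain of Theorem 4. Its width is at most the sum of the two widths, and both lower bounds carry over. The upper bounds follow from Theorem 1, Theorem 2 and the classical bound $O((G+\sigma_l)D/\sqrt T)$ for projected SGD. The Gaussian lower bound is the classical two-point bound. ∎

## 7 Extension to Mean Estimation

For a norm $\|\cdot\|_\circ$ and a distribution with covariance $\Sigma$, the sub-Gaussian rate at constant confidence is $\mathbb E\|\Sigma^{1/2}Z\|_\circ/\sqrt T$. No estimator attains it for all distributions.

**Corollary 2.** *For every large $d$, there is a norm $\|\cdot\|_\circ$ on $\mathbb R^d$ with the following property. For every $T\ge d$ and every estimator $\hat\mu$ based on $T$ i.i.d. samples, some finitely supported distribution with mean $\mu$ and covariance $\Sigma\ne0$ satisfies*
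$$\Pr\left[\|\hat\mu-\mu\|_\circ\ge\frac{c\,d^{1/6}}{\ln^{3/2}d}\cdot\frac{\mathbb E\|\Sigma^{1/2}Z\|_\circ}{\sqrt T}\right]\ge\frac1{16}.$$

Thus the Rademacher term of Lugosi and Mendelson (2019) cannot be dropped without a further assumption, even when $T$ is arbitrarily larger than $d$. The proof is in Appendix B.

## 8 Conclusion and Future Work

On general convex domains, heavy tails carry a statistical price that no algorithm avoids. In the worst case, the effective dimension that matters is the geometric mean of $d_{\rm eff}$ and $w^2/D^2$. Attaining it requires more than the martingale property of the noise. Several questions remain.

**Individual domains.** Theorem 2 is optimal over domains of a given width, but it need not be optimal on each domain. We do not characterize the domains on which heavy tails are free.

**Extra factors.** We do not know whether the factor $\Lambda^{3/2}$, or the factor $\sqrt{d_{\mathbb X}}$ in the Lipschitz term, can be removed. Our upper bounds hold in expectation, and high-probability versions remain open.

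**The ambient dimension.** The domain of Theorem 4 has doubly exponential dimension in $k$. It would be useful to reduce it, and to decide whether the exponent $1/6$ in Corollary 2 is sharp.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

After a translation, assume $0\in\mathbb X$. Let $h(y)=\max_{x\in\mathbb X}\langle x,y\rangle$. For $\lambda,\eta>0$, set $H_n=h$ and define
$$H_{t-1}(y)=\sup_{S\succeq0}\big\{\mathbb EH_t(y+S^{1/2}Z)-\lambda|S|_k\big\},\qquad\Psi_t(y)=\min_z\Big\{H_t(y-z)+\frac\eta2\|z\|^2\Big\}.$$
By backward induction, $H_t$ is finite and convex, and $H_t(y+z)\le H_t(y)+h(z)$. Finiteness holds because the expression in the supremum is at most $H_t(y)+D\sqrt{k|S|_k}-\lambda|S|_k$. This also shows that $S$ may be restricted to a fixed compact set.

**The initial value.** We claim that $H_0(0)\le9w^2/(4\lambda)$. By dynamic programming, $H_0(0)$ is the supremum of
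$$\mathbb Eh\Big(\sum_{t\le n}S_t^{1/2}Z_t\Big)-\lambda V,\qquad V=\mathbb E\sum_{t\le n}|S_t|_k,$$
over bounded strategies that depend on the current partial sum. Fix a strategy with $V>0$. Write step $t$ as a sum of $\lceil T|S_t|_k/V\rceil$ i.i.d. Gaussian substeps, each with covariance of $|\cdot|_k$-norm at most $V/T$. The total number $N$ of substeps satisfies $\mathbb EN\le T+n\le2T$.

Group the substeps into consecutive blocks of length $T$, padding with zeros. Whether a block is empty is known when it starts. By (2), given the past, $h$ of the sum of a nonempty block has expectation at most $w\sqrt V$. Since $h$ is subadditive,
$$\mathbb Eh\Big(\sum_tS_t^{1/2}Z_t\Big)\le w\sqrt V\,\mathbb E\lceil N/T\rceil\le3w\sqrt V .$$
Maximizing $3w\sqrt V-\lambda V$ proves the claim.

**One step.** As a Moreau envelope, $\Psi_t$ is convex and has an $\eta$-Lipschitz gradient. Evaluating at the minimizing $z$ shows that it inherits the inequalities
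$$\Psi_t(y+y')\le\Psi_t(y)+h(y'),\qquad\mathbb E\Psi_t(y+S^{1/2}Z)\le\Psi_{t-1}(y)+\lambda|S|_k .$$
The first gives $\nabla\Psi_t(y)\in\mathbb X$. For a tame $\hat g$, split the Gaussian into independent parts with covariances $S'$ and $S''$. The second inequality and smoothness give
$$\begin{aligned}\mathbb E\Psi_t(y-\hat g)&\le\mathbb E\Psi_{t-1}\big(y-m-S'^{1/2}Z\big)+\lambda v^2\\&\le\Psi_{t-1}(y)-\langle\mathbb E\hat g,\nabla\Psi_{t-1}(y)\rangle+\frac{\eta u^2}2+\lambda v^2 .\end{aligned}$$

**Summation.** We have $\Psi_0(0)\le H_0(0)$, and $\Psi_n(y)\ge\langle x,y\rangle-D^2/(2\eta)$ for $x\in\mathbb X$. Summing over $t$ yields
$$\mathbb E\sum_{t=1}^n\langle\hat g_t,x_t-x\rangle\le\frac{D^2}{2\eta}+\frac{n\eta u^2}2+\frac{9w^2}{4\lambda}+n\lambda v^2 .$$
Choose $\eta=D/(u\sqrt n)$ and $\lambda=3w/(2v\sqrt n)$. ∎

### A.2 Proof of Lemma 2

Fix the query point. Put
$$\theta_i=G+\sigma_s2^{i/p},\qquad N_i=2^ib,\qquad Y_i=g\,\mathbf 1[\tau_{i-1}<\|g\|\le\tau_i].$$
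Markov's inequality gives $\Pr[\|g\|>\tau_i]\le2^{-i}$, so $\Pr[Y_i\ne0]\le2^{1-i}$. For a unit vector $e$ and an event $E$, Hölder's inequality gives
$$\mathbb E\big[|\langle e,g\rangle|\mathbf 1_E\big]\le\sigma_s\Pr[E]^{1-1/p}+G\Pr[E].$$
Taking $E=\{\|g\|>\tau_L\}$ and using $2^{-L}\le2/n$ proves the bias bound. Taking $E=\{Y_i\ne0\}$ gives
$$N_i\,\mathbb E|\langle e,Y_i\rangle|\le2b\theta_i .\tag{3}$$

**The decomposition.** Let $B_i\in\{0,1\}$ indicate that level $i$ is sampled, and let $Y_{i,1},\dots,Y_{i,N_i}$ be independent copies of $Y_i$. Then $\hat g=b^{-1}\sum_iB_i\sum_rY_{i,r}$. Set $m=b^{-1}\sum_iB_iN_i\mathbb EY_i$.

Let $\varepsilon_{i,r}$ be independent signs and $z_{i,r}$ independent standard Gaussians. Symmetrization, conditionally on the $B_i$, and then Jensen's inequality give
$$\mathbb E\phi(\hat g)\le\mathbb E\phi\Big(m+\frac2b\sum_{i,r}B_i\varepsilon_{i,r}Y_{i,r}\Big)\le\mathbb E\phi\Big(m+\frac{\sqrt{2\pi}}b\sum_{i,r}B_iz_{i,r}Y_{i,r}\Big).$$
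Let $P_i$ project onto the eigenspaces of $N_i\mathbb EY_iY_i^\top$ with eigenvalues above $\tau_i^2$. Write $Y'_{i,r}=P_iY_{i,r}$ and $Y''_{i,r}=Y_{i,r}-Y'_{i,r}$. The conditional covariance of the Gaussian sum above is at most $S'+S''$ in the semidefinite order, where
$$S'=\frac{4\pi}{b^2}\sum_{i,r}B_iY'_{i,r}Y_{i,r}'^{\top},\qquad S''=\frac{4\pi}{b^2}\sum_{i,r}B_iY''_{i,r}Y_{i,r}''^{\top}.$$
Enlarging a Gaussian covariance cannot decrease the expectation of a convex function. This proves the domination required for tameness.

**The Euclidean part.** By (3), $\|m\|\le2\sum_iB_i\theta_i$. Therefore
$$\mathbb E\|m\|^2\le4K^2+4\Big(\sum_i2^{-i}\theta_i\Big)^2\le12K^2 .$$
Let $V_i=N_i\mathbb E\|P_iY_i\|^2$. By the choice of $P_i$, we have $V_i\ge\tau_i^2\operatorname{rank}P_i$. The identity $\|y\|=\sqrt{\pi/2}\,\mathbb E|\langle Z,y\rangle|$ and (3) give
$$V_i\le\tau_iN_i\mathbb E\|P_iY_i\|\le\sqrt{2\pi}\,b\theta_i\,\tau_i\sqrt{\operatorname{rank}P_i}\le\sqrt{2\pi}\,b\theta_i\sqrt{V_i}.$$
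Thus $V_i\le2\pi b^2\theta_i^2$, and $\mathbb E\operatorname{Tr}S'\le8\pi^2K^2$.

**The Gaussian part.** We use the argument of Rudelson (1999). For fixed symmetric matrices $A_r$ acting on a space of dimension at most $N$, Theorem 4.1.1 of Tropp (2015) gives
$$\mathbb E\Big\|\sum_r\varepsilon_rA_r\Big\|\le\Big(2\ln(2N)\Big\|\sum_rA_r^2\Big\|\Big)^{1/2}.$$
Let $M_i=\sum_rY''_{i,r}Y_{i,r}''^{\top}$, so that $\|\mathbb EM_i\|\le\tau_i^2$. Symmetrize, and apply this inequality in the span of the $N_i$ samples. We obtain
$$\mathbb E\|M_i\|\le\tau_i^2+2\tau_i\sqrt{2\ln(2N_i)\,\mathbb E\|M_i\|}.$$
Since $N_i\le T$, it follows that $\mathbb E\|M_i\|\le C\Lambda\tau_i^2$. Also $\mathbb E\operatorname{Tr}M_i\le2b\tau_i^2\le4k\tau_i^2$. Finally, $\tau_i\le\sqrt k\,\theta_i$, and so
$$\mathbb E|S''|_k\le\frac{C\Lambda}{b^2}\sum_i2^{-i}\tau_i^2\le\frac{C\Lambda kK^2}{b^2}.\qquad∎$$

### A.3 Proofs of Theorems 1 and 2

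In Theorem 1, each stochastic gradient is $(G,\sigma_s)$-tame. Apply Lemma 1 with $n=T$ and use the convexity of $f$.

For Theorem 2, note that $b\le Cd_{\mathbb X}$. If $n=0$, the trivial bound $GD$ suffices. Otherwise, first run the algorithm without its budget. Since $w\sqrt k\le bD$, Lemmas 1 and 2 give
$$\mathbb E[f(\bar x)-f_\star]\le\frac{CDK\sqrt\Lambda}{\sqrt n}+2D\Big(\sigma_sn^{\frac1p-1}+\frac Gn\Big).$$
Now use $K^2\le4G^2+2(L+1)\sigma_s^2n^{2/p-1}$, $L+1\le1.45\Lambda$ and $n\ge T/(8b\Lambda)$. This gives the stated bound.

The number of queries divided by $bn$ is a sum of independent $[0,1]$-valued variables, and its mean is $L+1$. By Chernoff's bound, it exceeds $4\Lambda$ with probability at most $e^{(e-1)(L+1)-4\Lambda}\le1/T$. Since $4\Lambda bn\le T$, enforcing the budget adds at most $GD/T$ to the expected error. ∎

## B Proofs of Theorem 3 and Corollary 2

The domain is the convex hull of a random code. A heavy-tailed gradient reveals one symbol of the optimal codeword, and $j$ symbols do not identify it. Gaussian noise, in contrast, correlates with only polynomially many codewords.

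### B.1 Hard Domain

Let $Q=8\lceil\sqrt k\rceil$, $d=kQ$ and $N=8Q^j$. For $\omega\in[Q]^k$, define the unit vector
$$x_\omega=k^{-1/2}\sum_{i=1}^ke_{(i,\omega_i)}.$$
Let $x^\circ$ be its mean for uniform $\omega$, so that $\|x_\omega-x^\circ\|\le1$. Draw $\omega^1,\dots,\omega^N$ independently and uniformly, and let $\mathbb X$ be the convex hull of the vectors $x_{\omega^a}$. We show that some outcome has the following two properties.

**Property (i).** *Let $J$ be uniform on $[N]$, and let $I$ be the set formed by $j$ independent uniform elements of $[k]$. Then*
$$\mathbb E\big\|\mathbb E[x_{\omega^J}\mid I,\omega^J|_I]\big\|^2\le9/16 .$$

The left side equals $\mathbb E\langle x_{\omega^J},x_{\omega^{J'}}\rangle$, where $J'$ is uniform among the indices whose codewords agree with $\omega^J$ on $I$. There are at most $Q^j$ restrictions to $I$, so $\Pr[J=J']\le Q^j/N=1/8$. Over the draw of the code, and given $J\ne J'$, the symbols outside $I$ are independent and uniform. The average of the left side over codes is therefore at most $1/8+j/k+1/Q\le3/8$. By Markov's inequality, (i) fails with probability at most $2/3$.

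**Property (ii).** *Put $\beta=4\sqrt{\ln k}$, $z=1+\ln N$ and $\kappa=1+3\beta z/\sqrt k$. Let*
$$\mathcal Y=\{y:\|y\|\le\beta\sqrt k,\ \|y\|_\infty\le\beta\}.$$
*For every $y\in\mathcal Y$, fewer than $k^3$ indices $a$ satisfy $\langle y,x_{\omega^a}-x^\circ\rangle>\kappa$.*

For fixed $y$, this inner product is a sum of $k$ independent centered terms. Each is bounded by $2\beta/\sqrt k$, and the total variance is at most $\beta^2/Q$. By Bernstein's inequality, with probability at least $1-e^{-z}$ the sum is at most
$$\beta\sqrt{\frac{2z}Q}+\frac{4\beta z}{3\sqrt k}\le\kappa-1,$$
where we used $z\ge\sqrt k/2$. So the probability that $k^3$ indices exceed $\kappa-1$ is at most $(Ne^{-z})^{k^3}=e^{-k^3}$. The set $\mathcal Y$ has a Euclidean $1$-net of size at most $(1+2\beta\sqrt k)^d\le\exp(32k^{3/2}\ln k)$. By a union bound, (ii) fails with probability less than $1/3$.

Fix a code with both properties. By (i), two vertices have inner product at most $9/16$. Hence $1/2\le D\le2$.

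### B.2 Bounding the Width

Fix a strategy in (2). Using Brownian motion, embed $T^{-1/2}\sum_tS_t^{1/2}Z_t$ as the endpoint of a continuous martingale $(M_t)_{0\le t\le1}$. Its quadratic variation grows at rate at most $1$ in each unit direction, and at rate at most $k$ in total.

A continuous vector martingale that starts at zero and has total quadratic variation at most $v$ ends with norm above $\beta\sqrt v$ with probability at most $2e^{-\beta^2/2}=2k^{-8}$. This standard bound follows from Itô's formula applied to $\cosh(\lambda\|\cdot\|)$.

Call an index $a$ *listed* at time $t$ if $\langle M_t,x_{\omega^a}-x^\circ\rangle>\kappa$. The list is determined by $M_t$, and by (ii) it has fewer than $k^3$ members when $M_t\in\mathcal Y$. Thus, except with probability $k(4+2d+2k^3)k^{-8}\le1/k$, the following hold at all times $t\in\{1/k,2/k,\dots,1\}$:

- $M_t\in\mathcal Y$ and $\|M_t-M_{t-1/k}\|\le\beta$.
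- $\langle M_1-M_t,x_{\omega^a}-x^\circ\rangle\le\beta$ for every index $a$ listed at time $t$.

On this event, an index has value at most $\kappa+\beta$ at the first grid time when it is listed. Its final value is then at most $\kappa+2\beta$. By Cauchy–Schwarz, the complementary event contributes at most $(\mathbb E\|M_1\|^2/k)^{1/2}\le1$. Therefore
$$w\le\kappa+2\beta+1\le Cj\ln^{3/2}(k)/\sqrt k .$$

### B.3 Hard Function and Oracle

Let $J$ be uniform on $[N]$, and write $\omega=\omega^J$. Set $\gamma=j/(8T)$ and $a=\sigma_s\gamma^{-1/p}/2$. The objective is $f(x)=-\gamma a\langle x_\omega,x\rangle$, and it satisfies Assumption 2.

With probability $\gamma$, the oracle picks $i\in[k]$ uniformly and returns $g=-a\sqrt k\,e_{(i,\omega_i)}$. Otherwise it returns $0$. Then $\mathbb Eg=\nabla f$. For unit $e$, Jensen's inequality gives $\mathbb E|\langle e,g\rangle|^p\le\gamma a^p$. Also $\mathbb E\|g\|^p=\gamma a^pk^{p/2}$. Centering at most doubles an $L_p$ norm, so Assumption 3 holds.

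More than $j$ answers are nonzero with probability at most $1/8$. Otherwise, the output $\hat x$ depends on $J$ only through the symbols at $j$ independent uniform positions. By (i),
$$\mathbb E\langle\hat x,x_\omega\rangle\le\frac18+\frac34 .$$
The expected error is therefore at least $\gamma a/8\ge c\,\sigma_s(j/T)^{1-1/p}$. Some value of $J$ attains this bound, which proves Theorem 3. ∎

### B.4 Mean Estimation

Take the largest $k$ with $8k\lceil\sqrt k\rceil\le d$, and pad the construction with zero coordinates. Let $p=2$ and $j=\lceil\sqrt k/2\rceil$, and define
$$\|y\|_\circ=\max_{x\in\mathbb X}|\langle x,y\rangle|+\|y\|/\sqrt k .$$
Each oracle law above has covariance $\Sigma$ with $|\Sigma|_k\le\sigma_s^2$. Hence
$$\mathbb E\|\Sigma^{1/2}Z\|_\circ\le(2w+2)\sigma_s\le C\sigma_s\ln^{3/2}k .$$

Given $\hat\mu$, a minimizer of $\langle\hat\mu,\cdot\rangle$ over $\mathbb X$ has optimization error at most $2\|\hat\mu-\mu\|_\circ$. All vertices have nonnegative entries, so this error lies in $[0,\gamma a]$. For some $J$, its mean is at least $\gamma a/8$. It is then at least $\gamma a/16$ with probability at least $1/16$. Since $\gamma a\ge c\,\sigma_sk^{1/4}/\sqrt T$ and $k\ge c\,d^{2/3}$, Corollary 2 follows. ∎

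## C Proof of Theorem 4

### C.1 Hard Domain

Put $\rho=e^{-24/\epsilon}$, $j=\lfloor\rho k\rfloor\ge\rho k/2$ and $Q=8k^2$. Consider the complete $Q$-ary tree of depth $j$, and let $\mathcal U$ be its set of non-root nodes. Every node counts as its own ancestor and descendant. For $A\subseteq\mathcal U$, let $\mathsf T(A)$ be the set of descendants of nodes in $A$.

Let $\xi=(\xi_u)_{u\in\mathcal U}$ be i.i.d. Bernoulli variables with mean $1/k$. A node is *hidden* if it has an ancestor $u$ with $\xi_u=1$. Let $O(\xi)$ be the set of nodes of $\mathcal U$ that are not hidden. For a labeling $\omega\in\{0,1\}^{\mathcal U}$, define the unit vector
$$x_\omega=\sum_\xi\sqrt{\Pr[\xi]}\;e_{(\xi,\ \omega|_{O(\xi)})}.$$
Let $\mathcal X$ be the set of these vectors, and let $\mathbb X$ be its convex hull.

Write $\omega\triangle\omega'$ for the set of nodes where two labelings differ. If $\omega\ne\omega'$, then
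$$0\le\langle x_\omega,x_{\omega'}\rangle=\Pr[\text{all of }\omega\triangle\omega'\text{ is hidden}]\le j/k\le\rho.\tag{4}$$
In particular, $1\le D\le2$.

For a function $\phi$ of $\xi$, let $\phi x_\omega$ be the vector obtained by multiplying each coordinate $(\xi,\cdot)$ by $\phi(\xi)$. The map $\phi\mapsto\phi x_\omega$ is an isometry from $L_2(\Pr)$. Put $\chi_u=(k\xi_u-1)/\sqrt{k-1}$. The functions $\chi_I=\prod_{u\in I}\chi_u$, for $I\subseteq\mathcal U$, form an orthonormal basis of $L_2(\Pr)$.

### C.2 Hard Function and Oracle

Draw $\omega$ uniformly. Set $\gamma=j/(8T)$, $a=\sigma_s\gamma^{-1/p}/6$ and $f(x)=-\gamma a\langle x_\omega,x\rangle$. Then Assumption 2 holds. Define
$$v_u=k\xi_ux_\omega=x_\omega+\sqrt{k-1}\,\chi_ux_\omega .$$
We have $\|v_u\|^2=k$. Moreover, $v_u$ does not depend on the labels of the descendants of $u$. For an internal node $u$, the average of $v_{u'}$ over its children $u'$ equals $x_\omega+r_u$, where $\|r_u\|^2\le k/Q=1/(8k)$.

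The oracle keeps a current node $u$, which starts at the root. At an internal node, it acts as follows.

- With probability $\gamma$, it moves to a uniform child $u'$ and returns $-av_{u'}$.
- With probability $\gamma/(8k)$, it returns the correction $8kar_u$.
- Otherwise, it returns $0$.

At a leaf, it returns $\nabla f$. The conditional mean is always $-\gamma ax_\omega=\nabla f$.

We check the moments at an internal node. For unit $e$, Bessel's inequality bounds the average of $\langle e,v_{u'}\rangle^2$ over the children by $2+2k/Q\le3$. Hence, conditionally, $\mathbb E\langle e,g\rangle^2\le4\gamma a^2$ and $\mathbb E\|g\|^2\le4\gamma a^2k$. Since $\Pr[g\ne0]\le2\gamma$, Hölder's inequality bounds the two $L_p$ norms by $3a\gamma^{1/p}$ and $3a\gamma^{1/p}\sqrt k$. After centering, they are at most $\sigma_s$ and $\sigma_l$.

With probability at least $3/4$, the oracle makes fewer than $j$ moves and no correction in $T$ rounds. This event does not involve $\omega$. On it, the answers do not depend on the labels of the $Q$ children of the final node. Condition on the randomness of the oracle and the algorithm, and on all other labels. By (4), the conditional mean of $x_\omega$ has squared norm at most $2^{-Q}+\rho\le1/4$. Therefore $\mathbb E\langle\hat x,x_\omega\rangle\le1/4+1/2$. The expected error is at least $\gamma a/4\ge c_\epsilon\sigma_s(k/T)^{1-1/p}$, which proves part 2.

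### C.3 A Covering Lemma

**Lemma 3.** *Let $S\succeq0$ satisfy $|S|_k\le1$, and let $0<\delta\le1$. Then $S^{1/2}\mathcal X$ contains a $\delta$-net whose size has logarithm at most $C_\epsilon(k/\delta)^\epsilon$.*

*Proof.* It suffices to cover $\mathcal X$ by balls of radius $3\delta$, with arbitrary centers, in the seminorm $\|y\|_S=\|S^{1/2}y\|$. The lemma then follows by rescaling $\delta$.

The *mass* of an orthonormal family $(y_i)$ is $\sum_i\|y_i\|_S^2$. It is always at most $k$. If the mass is at most $\delta^2$, then every $y$ in the span with $\|y\|\le1$ has $\|y\|_S\le\delta$.

To *split* a set $F$ of at least two nodes, take its lowest common ancestor $u$. The parts are the nonempty sets among $F\cap\{u\}$ and $F\cap\mathsf T(\{u'\})$, for children $u'$ of $u$. There are at least two parts.

Set $r=\lceil\frac\epsilon6\ln(k/\delta)\rceil$ and $R=r2^r$. Then
$$\rho^r\le\delta^4/k,\qquad R^2\le16^r\le16(k/\delta)^{\epsilon/2}.$$

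**Step 1: hidden sets have small covers.** When a set $F$ is entirely hidden, let $A(F,\xi)$ consist of the highest ancestor $u$ with $\xi_u=1$ of each node of $F$. We claim that
$$\Pr[F\text{ is hidden and }|A(F,\xi)|>r]\le\rho^r.\tag{5}$$
Assume $F\ne\emptyset$. For $u\in\mathcal U$ whose subtree meets $F$, let $\varphi_u$ be the expectation of $\rho^{-|A(F,\xi)|}\mathbf 1[F\text{ is hidden}]$, computed with $F$ and $\xi$ restricted to this subtree.

If $u\in F$, then $\varphi_u=1/(\rho k)$. Otherwise $\varphi_u\le1/(\rho k)+\prod_{u'}\varphi_{u'}$, where the product is over the children whose subtrees meet $F$. Induction from the leaves gives $\varphi_u\le(1+\operatorname{height}(u))/(\rho k)\le1$. Multiply over the children of the root and apply Markov's inequality to get (5).

**Step 2: a list of centers.** Build a list $\omega^1,\dots,\omega^{n_0}$ greedily. Add a labeling whenever the coordinate vectors in its support that lie in no earlier support have mass above $\delta^2$. The process ends with $n_0\le k/\delta^2$.

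Fix any $\omega$. Call a pair $(i,A)$ *valid* if $A\subseteq\mathcal U$, $|A|\le r$ and $\omega\triangle\omega^i\subseteq\mathsf T(A)$. Let $E$ be the event that, for some valid pair, all nodes of $A$ are hidden. We claim that
$$\|\mathbf 1_{E'}x_\omega\|_S\le2\delta\qquad\text{for every event }E'\text{ disjoint from }E.\tag{6}$$
The coordinates outside all the listed supports contribute at most $\delta$. Now suppose that a coordinate with $\xi\notin E$ is shared with $x_{\omega^i}$. Then $\omega\triangle\omega^i$ is hidden and $|A(\omega\triangle\omega^i,\xi)|>r$. By (5), such coordinates have total squared Euclidean norm at most $n_0\rho^r\le\delta^2$. This proves (6).

If no pair is valid, then $x_\omega$ is within $2\delta$ of $0$. Assume from now on that a valid pair exists.

**Step 3: few valid pairs suffice.** Choose a minimal nonempty family of valid pairs $(i_1,A_1),\dots,(i_m,A_m)$ such that $\bigcap_\ell\mathsf T(A_\ell)$ equals the intersection over all valid pairs. We show that $m\le2^r$.

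If $m\ge2$, minimality gives distinct nodes $u_1,\dots,u_m$ such that $u_\ell\in\mathsf T(A_{\ell'})$ exactly when $\ell\ne\ell'$. Split this set repeatedly, keeping a largest part each time, until one node $u_\ell$ remains. A split into $q$ parts keeps a fraction at least $1/q\ge2^{-(q-1)}$. So at least $\log_2m$ parts are discarded in total.

A subtree that meets two discarded parts contains $u_\ell$. Since $\mathsf T(A_\ell)$ contains all the discarded parts and avoids $u_\ell$, we get $\log_2m\le|A_\ell|\le r$.

**Step 4: combining the centers.** Two subtrees are nested or disjoint. Hence $\bigcap_{\ell'\le\ell}\mathsf T(A_{\ell'})=\mathsf T(B_\ell)$ for some $B_\ell\subseteq A_1\cup\dots\cup A_\ell$. We construct labelings $\zeta^\ell$ that agree with $\omega$ outside $\mathsf T(B_\ell)$, starting from $\zeta^1=\omega^{i_1}$.

Let $M$ be the set of nodes of $B_\ell\cup A_{\ell+1}$ that have no proper ancestor in this union. Let $\zeta^{\ell+1}$ equal $\omega^{i_{\ell+1}}$ on $\mathsf T(M\cap B_\ell)$ and $\zeta^\ell$ elsewhere. It can differ from $\omega$ only on $\mathsf T(B_\ell)\cap\mathsf T(A_{\ell+1})$, as required.

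We now count the possible outcomes as $\omega$ varies. Given $\zeta^\ell$ and $i_{\ell+1}$, the set $F=\zeta^\ell\triangle\omega^{i_{\ell+1}}$ is fixed. The subtrees rooted in $M$ partition $F$ into at most $R$ blocks, and $\zeta^{\ell+1}$ is $\zeta^\ell$ flipped on a union of blocks. Any such partition is reached from the trivial one by at most $R$ splits of a current block. So there are at most $(R+1)^R2^R$ choices for $\zeta^{\ell+1}$. Consequently, $\zeta=\zeta^m$ lies in a fixed family whose size has logarithm at most $CR^2\ln(k/\delta)$.

Let $B=B_m$, so that $|B|\le R$. Let $\phi_B$ indicate that all nodes of $B$ are hidden. Then $\phi_Bx_\omega=\phi_Bx_\zeta$. Also $\phi_B=1$ on $E$, because $B\subseteq\mathsf T(A)$ for every valid pair. By (6),
$$\|x_\omega-\phi_Bx_\zeta\|_S\le2\delta .$$

**Step 5: discretizing $B$.** Fix $\zeta$. Let $\bar B$ be the set of non-root ancestors of $B$, so that $\phi_B$ depends only on $\xi|_{\bar B}$. Start with $H=\emptyset$. While some $B$ with $|B|\le R$ makes the family
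$$\{\chi_Ix_\zeta:\ I\subseteq\bar B,\ I\not\subseteq H\}$$
have mass above $\delta^2$, add $\bar B$ to $H$. These families are disjoint parts of one orthonormal family. There are thus at most $k/\delta^2$ rounds, and $|H|\le Rjk/\delta^2$.

At the end, each $\phi_Bx_\zeta$ is within $\delta$ of $\mathbb E[\phi_B\mid\xi|_H]\,x_\zeta$. The set $H$ is closed under non-root ancestors. This conditional expectation is therefore determined by the following data:

- the depths of the nodes of $B$ and of their pairwise lowest common ancestors;
- the lowest ancestor in $H$, if any, of each node of $B$.

There are at most $(R+1)(j+1)^{R^2}(|H|+1)^R$ possibilities.

Together with Step 4, this gives a $3\delta$-cover whose size has logarithm at most $CR^2\ln(k/\delta)\le C_\epsilon(k/\delta)^\epsilon$. ∎

### C.4 Bounding the Width

Fix a strategy in (2), write $A_t=S_t^{1/2}$, and let $X\in\mathcal X$ attain the maximum. We must bound $\sum_t\mathbb E\langle Z_t,A_tX\rangle$.

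Set $\delta=T^{-1/2}$ and $V=C_\epsilon(kT)^\epsilon\ge1$. By Lemma 3, we can choose a $\delta$-net $\mathcal N_t\subseteq A_t\mathcal X$ as a function of $A_t$, with $\ln|\mathcal N_t|\le V$. Let $y_t$ be the point of $\mathcal N_t$ nearest to $A_tX$. Apply Dudley's entropy bound for Gaussian increments, given $Z_{<t}$, together with Lemma 3. This yields
$$\mathbb E\langle Z_t,A_tX-y_t\rangle\le C\int_0^\delta\sqrt{C_\epsilon(k/\delta')^\epsilon}\,d\delta'\le C\sqrt{V/T}.\tag{7}$$

Let $m$ be the smallest nonnegative integer with $4^m\ge T$. For $0\le i\le m$, set $U_i=X+2^{-i}W_i$, where the $W_i$ are new independent standard Gaussian vectors. Let $y_{t,i}$ be the point of $\mathcal N_t$ nearest to $A_tU_i$. Put $y_{t,-1}=0$ and $y_{t,m+1}=y_t$.

For $0\le i\le m$, the definition of $y_{t,i}$ implies
$$\|y_{t,i}-A_tX\|^2\le\delta^2+2^{1-i}\,\Xi\,\big(\|y_{t,i}-A_tX\|+\delta\big).$$
Here $\Xi$ is the maximum of $|\langle A_tW_i,y-y_t\rangle|/\|y-y_t\|$ over $y\in\mathcal N_t\setminus\{y_t\}$, or zero if this set is empty. Given $Z_{1:T}$, it is a maximum of at most $e^V$ absolute values of centered Gaussians with variance at most one. So $\mathbb E\Xi^2\le CV$. The increments $\Delta_{t,i}=y_{t,i}-y_{t,i-1}$ therefore satisfy
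$$\mathbb E\|\Delta_{t,i}\|^2\le CV4^{-i},\qquad0\le i\le m+1 .$$

Let $\mathrm I$ denote mutual information. Apply the Donsker–Varadhan inequality to $\lambda\langle Z_t,\Delta_{t,i}\rangle-\lambda^2\|\Delta_{t,i}\|^2/2$, given $Z_{<t}$, and optimize over $\lambda>0$. This gives
$$\mathbb E\langle Z_t,\Delta_{t,i}\rangle\le\sqrt{2\,\mathrm I(Z_t;\Delta_{t,i}\mid Z_{<t})\ \mathbb E\|\Delta_{t,i}\|^2}.$$

For $i\le m$, the increment is a function of $Z_{<t}$ and $U_{0:i}$. The chain rule, data processing and the Gaussian channel bound give
$$\sum_t\mathrm I(Z_t;\Delta_{t,i}\mid Z_{<t})\le\mathrm I(Z_{1:T};U_{0:i})\le\mathrm I(X;U_{0:i})\le\frac12\sum_{i'\le i}4^{i'}\le4^i .$$
By Cauchy–Schwarz, each such level contributes at most $C\sqrt{VT}$ to the sum over $t$.

For $i=m+1$, the increment takes at most $e^{2V}$ values given $Z_{<t}$. Each mutual information is then at most $2V$, and this level contributes at most $CV\sqrt T$.

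Adding (7), we obtain $w\le C(V+\Lambda\sqrt V)\le C_\epsilon(kT)^\epsilon$. This proves part 1 and completes the proof of Theorem 4. ∎
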